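# Bounded Random Features for Gaussian Processes on Symmetric Spaces of Any Rank

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Symmetric Spaces. 3 Random Features on Symmetric Spaces. 4 Application to Positive Definite Matrices.

## 1 Introduction

Gaussian process regression with many observations usually relies on a low-rank approximation of the kernel. For stationary kernels on Euclidean spaces, random Fourier features provide one whose quality does not depend on the location of the inputs. On noncompact symmetric spaces, such as the space of positive definite matrices, the standard analogue deteriorates away from a base point. In this work we remove this defect on symmetric spaces of every rank.

**Notation.** The letter $C$ denotes absolute constants, while $C_X,c_X>0$ depend only on the space $X$. Their values may change from line to line. Matrices are written in bold.

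### 1.1 Random Feature Maps

A *random feature* for a kernel $k$ on $X$ is a random function $\phi$ with $\mathbb E\,\phi(x)\phi(y)=k(x,y)$ for all $x,y$. Independent copies of $\phi$ give the unbiased, non-negative definite estimator
$$k_L(x,y)=\frac1L\sum_{l=1}^L\phi_l(x)\phi_l(y).\tag{1}$$
The Euclidean features of Rahimi and Recht [14] satisfy $|\phi|\le\sqrt2\sigma$, where $\sigma^2=k(x,x)$. Such a bound is a standing hypothesis in the learning theory of random features [15].

Bounded features need not exist. For the linear kernel on the unit sphere of $\mathbb R^p$, every feature is a linear form with identity covariance, so its bound is at least $\sqrt p$. In infinite dimension there is no bound.

### 1.2 Earlier Work on Symmetric Spaces

Azangulov [2, Th. 19] constructed features from horospherical plane waves for square integrable stationary kernels. He proved that their standard deviation on a compact set $U$ is at most $C_U\sigma^2/\sqrt L$, and that $C_U$ is necessarily unbounded as $U$ grows [2, Rem. 20]. The journal version is due to Azangulov, Smolensky, Terenin and Borovitskiy [3, Th. 8]. Both works also give an estimator with uniformly bounded variance, but it need not be non-negative definite.

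On hyperbolic space, plane waves were also used by Yu and De Sa [17] and by Grotto and Peccati [7]. The manifold features of [12] are learned from a discretization, and treat a noncompact space by restricting to a ball. The Gaussian process itself is a feature with bounded variance, but its paths are unbounded, and it is the object one wants to simulate.

### 1.3 Goals and Structure of the Work

We consider two questions on a symmetric space $X$ of dimension $n$ and arbitrary rank.

**Question 1.** *Are there exactly unbiased features, made of Laplace eigenfunctions, which are bounded on all of $X$?*

**Question 2.** *Are there explicit features with uniformly bounded variance, which need the same number of terms at every point of $X$?*

Both answers are positive. Our main result, Theorem 10, replaces $C_U$ by $2$ on the whole space, for a class of kernels containing all square integrable ones. Moreover, the feature of frequency $\lambda$ satisfies
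$$\sup_{x\in X}|\phi(x)|\le C\sigma\sqrt{n\log(n+|\lambda|)}\qquad\text{almost surely}.$$
If the spectral measure has a logarithmic moment, as it does for heat and Matérn kernels, the bound can be made deterministic.

Theorem 10 is an existence result. Theorem 12 and Corollary 13 answer Question 2 by an explicit series with standard deviation at most $\sqrt3\sigma^2/\sqrt L$.

Section 2 contains the geometric estimates, Section 3 the two constructions, and Section 4 the case of positive definite matrices.

## 2 Symmetric Spaces

The background facts in this section can be found in [8].

### 2.1 Lie Structure

Let $X=G/H$, where $G$ is a connected noncompact semisimple Lie group with finite center and $H$ is a maximal compact subgroup. Put $o=eH$, $n=\dim X$, and let $r$ be the rank. We may assume that $G$ has no compact factors, so that $\dim\mathfrak g\le n^2$.

Let $\theta$ be the Cartan involution, $\mathfrak p$ its $(-1)$-eigenspace and $B$ the Killing form. We use the inner product $-B(Y,\theta Y')$ on $\mathfrak g$. Its restriction to $\mathfrak p$ defines the metric of $X$.

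Fix an Iwasawa decomposition $G=N\exp(\mathfrak a)H$ and identify $\mathfrak a^*$ with $\mathfrak a$. Denote the positive roots by $\Sigma^+$, their multiplicities by $m_\alpha$ and the simple roots by $\alpha_1,\dots,\alpha_r$. Put $\rho=\frac12\sum_{\Sigma^+} m_\alpha\alpha$. We have $\sum_{\Sigma^+}m_\alpha=n-r$ and $|\tau|^2=2\sum_{\Sigma^+}m_\alpha\alpha(\tau)^2$ for $\tau\in\mathfrak a$. Consequently
$$\sum_{\Sigma^+}m_\alpha|\alpha(\tau)|\le\sqrt{n/2}\,|\tau|,\qquad|\rho|\le\sqrt n,\qquad\frac1{8n}\le|\alpha|^2\le1.\tag{2}$$
For the lower bound, take $\tau=\alpha$ and use $|\langle\beta,\alpha\rangle|\le2|\alpha|^2$ for all roots $\beta$. We also use the standard identity $\langle\rho,\alpha_j\rangle=\frac12(m_{\alpha_j}+2m_{2\alpha_j})|\alpha_j|^2$, which gives $\langle\rho,\alpha_j\rangle\ge|\alpha_j|^2/2$.

Let $V=\theta N$, with Lie algebra $\mathfrak v$ and with Haar measure the image of Lebesgue measure on $\mathfrak v$. Fix unit vectors $Y_j\in\mathfrak g_{-\alpha_j}$.

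The group $S=V\exp(\mathfrak a)$ is identified with $X$ by $s\mapsto so$. In the coordinates $s=ve^\tau$, the Riemannian volume is $2^{-(n-r)/2}e^{2\rho(\tau)}\,dv\,d\tau$. The group $S$ acts on $V$ by $s\cdot w=ve^\tau we^{-\tau}$. On $L^2(V)$ we have the unitary representations
$$\Pi(s)f(w)=e^{\rho(\tau)}f(s^{-1}\cdot w),\qquad\mathsf R(z)f(w)=f(wz)\quad(z\in V).$$

### 2.2 Harmonic Analysis

Define $A:X\to\mathfrak a$ by $x\in Ne^{A(x)}o$. For $\lambda\in\mathfrak a^*$, the plane wave $e_\lambda(x)=e^{(i\lambda+\rho)A(x)}$ satisfies $\Delta e_\lambda=-(|\lambda|^2+|\rho|^2)e_\lambda$. The spherical function, written as a kernel, is
$$\varphi_\lambda(x,y)=\int_He_\lambda(h^{-1}x)\overline{e_\lambda(h^{-1}y)}\,d\mu_H(h),$$
where $\mu_H$ is the Haar probability measure. We call a real kernel *tempered* if
$$k(x,y)=\sigma^2\int_{\mathfrak a^*}\operatorname{Re}\varphi_\lambda(x,y)\,d\mu(\lambda)\tag{3}$$
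for a probability measure $\mu$. Every continuous, real, square integrable stationary kernel is tempered [2, Th. 17]. We allow $\mu$ to be singular.

For $w\in V$ write $w\in h(w)e^{\eta(w)}N$ with $h(w)\in H$, so that $\eta(w)=-A(w^{-1}o)$. Put
$$q(w)=e^{-\rho(\eta(w))},\qquad c_0=\int_Vq^2\,dw.$$
Let $H_0$ be the centralizer of $\mathfrak a$ in $H$.

**Result 3** (see [8, Ch. I and IV]).

(a) *The maps $x\mapsto A(x)$ and $ve^\tau o\mapsto\tau$ are $1$-Lipschitz on $X$.*

(b) *Each $\eta(w)$ is a non-negative combination of simple roots.*

(c) *For continuous $f$ on $H/H_0$, we have $\int_Hf\,d\mu_H=c_0^{-1}\int_Vf(h(w))q(w)^2\,dw$.*

(d) *(Gindikin–Karpelevich formula.) For $t>0$ we have $\int_Vq^{1+t}dw=c_0I(t)/I(1)$, where $\mathrm B$ is the Beta function and*
$$I(t)=\prod_{\alpha\in\Sigma^+}\mathrm B\Big(\frac{m_\alpha}2,\ \frac{m_{\alpha/2}}4+t\frac{\langle\rho,\alpha\rangle}{|\alpha|^2}\Big).$$

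(e) *For $\tau$ in the open positive chamber, the map $(hH_0,\tau)\mapsto\operatorname{Ad}(h)\tau\in\mathfrak p$ is injective and has Jacobian $\prod_{\Sigma^+}\alpha(\tau)^{m_\alpha}$.*

We need some classical estimates with explicit dependence on $n$.

**Lemma 4.** *For all $w\in V$,*
$$|\eta(w)|\le\sqrt{32n}\,\log\frac1{q(w)},\qquad\|\operatorname{Ad}w\|\le n^2q(w)^{-4n}.$$
*Moreover, $\int_Vq^{3/2}dw\le2^nc_0$ and $c_0\le n^{Cn}$.*

*Proof.* Write $\eta=\sum a_j\alpha_j$ with $a_j\ge0$. By (2), $\rho(\eta)\ge\frac12\sum a_j|\alpha_j|^2\ge|\eta|/\sqrt{32n}$. This is the first bound.

Order an orthonormal basis of $\mathfrak a$-weight vectors of $\mathfrak g$ by decreasing height. Then $\operatorname{Ad}N$ is upper unitriangular and $\operatorname{Ad}V$ is lower unitriangular. Since $w\in He^\eta N$, the exterior product of the first $j$ columns of $\operatorname{Ad}w$ has norm $e^{\omega_j(\eta)}$, where $\omega_j$ is the sum of the first $j$ weights. By (2),
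$$\omega_j(\eta)\le\sqrt{n/2}\,|\eta|\le4n\log(1/q).$$
For $i\ge j$, the $(i,j)$ entry of $\operatorname{Ad}w$ equals the minor of these columns in rows $1,\dots,j-1,i$. So all entries have modulus at most $q^{-4n}$, which gives the second bound.

If $\digamma=\Gamma'/\Gamma$ and $m$ is a positive integer, then
$$-\partial_b\log\mathrm B(m/2,b)\le\digamma(b+m)-\digamma(b)\le m/b.$$
Thus reducing $b$ by a factor of at most two multiplies $\mathrm B(m/2,b)$ by at most $2^m$. Hence $I(1/2)\le2^nI(1)$, which is the third bound.

The differential of $w\mapsto h(w)H_0$ at $e$ is $Y\mapsto Y+\theta Y$, which multiplies lengths by $\sqrt2$. Comparing densities at $e$ in Result 3(c) gives $c_0=2^{-(n-r)/2}\operatorname{vol}(H/H_0)$. On the unit ball of $\mathfrak a$ centered at $32n\rho$, all positive roots are at least $1$. This ball has volume at least $r^{-r/2}$. By Result 3(e), $r^{-r/2}\operatorname{vol}(H/H_0)$ is at most the volume of a ball of radius $33n^{3/2}$ in $\mathfrak p$. The last bound follows. □

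### 2.3 Plane Waves as Functions on the Boundary

The group $V$ parametrizes almost all of the boundary $H/H_0$. Define
$$u_{\lambda,x}(w)=c_0^{-1/2}e_\lambda(w^{-1}x),\qquad u_\lambda=u_{\lambda,o}=c_0^{-1/2}e^{-i\lambda(\eta)}q.$$

**Lemma 5.** *The $u_{\lambda,x}$ are unit vectors of $L^2(V)$, and for $s=ve^\tau$,*
$$\langle u_{\lambda,x},u_{\lambda,y}\rangle=\varphi_\lambda(x,y),\qquad u_{\lambda,so}=e^{i\lambda(\tau)}\Pi(s)u_\lambda.\tag{4}$$
*For $\ell\ge1$ and $|\lambda|\le2^\ell$, the map $(\lambda,s)\mapsto\Pi(s)u_\lambda$ is Lipschitz in each variable with constant $Cn^{3/2}2^\ell$.*

*Proof.* We have $e_\lambda(w^{-1}x)=e^{-(i\lambda+\rho)\eta(w)}e_\lambda(h(w)^{-1}x)$, so Result 3(c) gives the first identity. The second follows from $e_\lambda(e^\tau x)=e^{(i\lambda+\rho)\tau}e_\lambda(x)$. Since $\|u_\lambda\|=1$, all the vectors are unit.

By Result 3(a), $|\nabla_xu_{\lambda,x}(w)|\le(|\lambda|+|\rho|)|u_{\lambda,x}(w)|$. Together with (4), this gives the Lipschitz constant $2|\lambda|+|\rho|$ in $s$.

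By Lemma 4 and Markov's inequality, the probability measure $|u_\lambda|^2dw$ gives mass at most $2^ne^{-t/2}$ to $\{\log(1/q)>t\}$. Hence $\int|\eta|^2|u_\lambda|^2dw\le Cn^3$, and $\|u_\lambda-u_{\lambda'}\|\le Cn^{3/2}|\lambda-\lambda'|$. □

**Lemma 6.** *For $0<\varepsilon\le1/2$ put*
$$\vartheta=4^{-n}\varepsilon^4,\qquad D=n^2\vartheta^{-4n},\qquad\tilde u=(1-\vartheta/q)_+\,u_\lambda.$$

(a) *We have $\|\tilde u\|\le1$, $\|u_\lambda-\tilde u\|\le\varepsilon$ and $\|\tilde u\|_{L^1}^2\le n^{Cn}\varepsilon^{-4}$.*

(b) *On $\operatorname{supp}\tilde u$ we have $\|\operatorname{Ad}w\|\le D$. Each curve $t\mapsto w\exp(tY_j)$ spends time at most $\sqrt{8n}\,D^2$ in $\operatorname{supp}\tilde u$.*

(c) *For $Y\in\mathfrak v$, we have $\|\mathsf R(\exp Y)\tilde u-\tilde u\|\le(|\lambda|+|\rho|)D|Y|$.*

*Proof.* (a) Apply Lemma 4 to the inequalities $\min(q,\vartheta)^2\le\vartheta^{1/2}q^{3/2}$ and $(q-\vartheta)_+\le\vartheta^{-1/2}q^{3/2}$.

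(b) The first claim follows from Lemma 4. Recall that $\|\operatorname{Ad}g^{-1}\|=\|\operatorname{Ad}g\|$. If both $w$ and $w\exp(tY_j)$ lie in the support, then $\|\operatorname{Ad}\exp(tY_j)\|\le D^2$. This operator sends $\tau\in\mathfrak a$ to $\tau+t\alpha_j(\tau)Y_j$. Hence $|t||\alpha_j|\le D^2$, and (2) applies.

(c) We have $\eta(w\exp tY)=-A\big(w^{-1}\exp(-t\operatorname{Ad}(w)Y)o\big)$. By Result 3(a), its derivative at $t=0$ has norm at most $\|\operatorname{Ad}w\||Y|$. So the derivative of the Lipschitz function $\tilde u$ along $Y$ is at most $(|\lambda|+|\rho|)D|Y||u_\lambda|$ in modulus. Integrating along the flow gives the claim. □

## 3 Random Features on Symmetric Spaces

By a *white noise* on a real separable Hilbert space $\mathcal H$ we mean a linear isometry $Z$ from $\mathcal H$ to centered real random variables. We will take $\mathcal H=L^2(V)$ with the real inner product $(f,g)=\operatorname{Re}\langle f,g\rangle$.

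By (4), the field $Z(u_{\lambda,x})$ has covariance $\operatorname{Re}\varphi_\lambda$. For Gaussian $Z$ this is the familiar construction of random waves [1, 7]. We look for a white noise which makes this field bounded.

### 3.1 Bounded White Noise

In this subsection $\mathcal H$ is any infinite-dimensional real separable Hilbert space. The first lemma combines the classical maximum entropy principle with the Cramér–Rao inequality. Densities of small Fisher information on convex bodies are also used in discrepancy theory, see [16].

**Lemma 7.** *Let $(v_i)$ be a countable family with $\|v_i\|\le1$, and let $t_i\ge2$ satisfy*
$$\sum_ie^{-3t_i^2/8}(v_i,f)^2\le\tfrac1{24}\|f\|^2\qquad\text{for all }f\in\mathcal H.\tag{5}$$
*Then there is a white noise with $\mathbb EZ(f)^4\le4\|f\|^4$ for all $f$, such that $|Z(v_i)|\le2t_i$ almost surely for all $i$.*

*Proof.* We first treat a finite family of nonzero vectors in $\mathbb R^p$. Define
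$$\chi_i(z)=\cos^4\big((|z|-t_i)_+\big)\quad\text{for }|z|<t_i+\pi/2,$$
and $\chi_i(z)=0$ otherwise. This function is even and log-concave. Where it is positive, $\Theta_i=-\log\chi_i$ satisfies $\Theta_i''\chi_i\le4\cdot1_{|z|>t_i}$ almost everywhere.

For a symmetric matrix $\mathbf Q\succeq\frac34\mathbf I$, let $\xi$ have the density
$$e^{-W(\xi)}=\frac1{\mathcal Z(\mathbf Q)}e^{-(\xi,\mathbf Q\xi)/2}\prod_i\chi_i\big((v_i,\xi)\big).$$
Then $\xi$ is symmetric and $|(v_i,\xi)|\le2t_i$. We will choose $\mathbf Q$ so that its covariance $\mathbf\Sigma$ is $\mathbf I$.

By Prékopa's theorem [13], marginals of log-concave functions are log-concave. Condition the Gaussian factor on $(v_i,\xi)$. This shows that $(v_i,\xi)$ has density proportional to $\chi_i\gamma\omega$, where $\gamma$ is a centered Gaussian density of variance at most $4/3$, and $\omega$ is even and non-increasing in $|z|$. Therefore
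$$\mathbb E\,\Theta_i''\big((v_i,\xi)\big)\le4\,\frac{\int_{|z|>t_i}\gamma}{\int_{|z|\le t_i}\gamma}\le\frac{4e^{-3t_i^2/8}}{1-e^{-3/2}}\le6e^{-3t_i^2/8}.$$

The density $e^{-W}$ has a locally Lipschitz gradient on $\mathbb R^p$, and it decays at a Gaussian rate together with its first two derivatives. For a unit vector $f$, integration by parts gives $\mathbb E(f,\xi)\partial_fW=1$ and $\mathbb E(\partial_fW)^2=\mathbb E\,\partial_f^2W$. By the Cauchy–Schwarz inequality and (5),
$$1\le(f,\mathbf\Sigma f)\big((f,\mathbf Qf)+\tfrac14\big).\tag{6}$$

Now minimize $\log\mathcal Z(\mathbf Q)+\frac12\operatorname{tr}\mathbf Q$ over $\mathbf Q\succeq\frac34\mathbf I$. The product of the cutoffs is $1$ on the unit ball, so $\log\mathcal Z(\mathbf Q)\ge-\frac p2\log\operatorname{tr}\mathbf Q-\text{const}$. Hence a minimizer exists.

The gradient of the objective is $\frac12(\mathbf I-\mathbf\Sigma)$. At the minimizer we therefore have
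$$\mathbf I-\mathbf\Sigma\succeq0,\qquad(\mathbf Q-\tfrac34\mathbf I)(\mathbf I-\mathbf\Sigma)=0.$$
If $\mathbf\Sigma$ had a unit eigenvector $f$ with eigenvalue less than $1$, then $\mathbf Qf=\frac34f$, contradicting (6). Thus $\mathbf\Sigma=\mathbf I$.

For unit $f$, the variable $(f,\xi)$ has density proportional to $\gamma\omega$, with $\gamma,\omega$ of the same kind as above. Since $z^2$ increases and $\omega$ decreases in $|z|$, Chebyshev's association inequality for the weight $z^2\gamma$ gives
$$\mathbb E(f,\xi)^4=\frac{\int z^4\gamma\omega}{\int z^2\gamma\omega}\le\frac{\int z^4\gamma}{\int z^2\gamma}\le4.$$

In general, use Gram–Schmidt to choose an orthonormal basis of $\mathcal H$ in which each $v_i$ has finitely many nonzero coordinates. Apply the finite case to those $v_i$ with $i\le p$ that lie in the span of the first $p$ basis vectors. Pad the resulting vectors with zeros.

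Their laws are tight in $\mathbb R^{\mathbb N}$, so a subsequence converges weakly. Symmetry, the constraints and the fourth moment bounds pass to the limit. Covariances converge by uniform integrability. For the limiting sequence $\xi$, the series $Z(f)=\sum_jf_j\xi_j$ converges in $L^4$ and has the required properties. □

A countable family $(g_i)$ has *Bessel bound* $b$ if $\sum_i(g_i,f)^2\le b\|f\|^2$ for all $f$. The next lemma follows Dudley's chaining argument [5], with Bessel bounds in place of the cardinalities of nets. This lets it apply to noncompact sets.

**Lemma 8.** *Let $\mathcal T_\ell$, $\ell\ge1$, be sets of unit vectors. Suppose that for each $j\ge4$, every vector of $\mathcal T_\ell$ is within $2^{-j}$ of a member of a family $\mathcal N_{\ell,j}$ with Bessel bound $b_{\ell,j}\ge2^{\ell+j}$. Suppose also that $b_{\ell,j}$ is non-decreasing in $j$ and that*
$$K_\ell=\sum_{j\ge4}2^{-j}\sqrt{\log b_{\ell,j}}<\infty.$$
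*Then there is a white noise with $\mathbb EZ(f)^4\le4\|f\|^4$ whose restriction to each $\mathcal T_\ell$ has a uniformly continuous version bounded by $CK_\ell$.*

*Proof.* Discard the members of $\mathcal N_{\ell,j}$ which are farther than $2^{-j}$ from $\mathcal T_\ell$. The remaining ones have norms in $[15/16,17/16]$. Write $b=b_{\ell,j}$.

For $j\ge5$, call $g\in\mathcal N_{\ell,j}$ and $g'\in\mathcal N_{\ell,j-1}$ *adjacent* if $\|g-g'\|\le4\cdot2^{-j}$. Then $(g,g')\ge3/4$. By the Bessel bounds, each member of either family is adjacent to at most $3b$ members of the other.

The vectors $2^{j-2}(g-g')$, over all adjacent pairs, thus have norm at most $1$ and Bessel bound $4^{j-2}\cdot12b^2\le b^4$. For $j=4$ use instead the vectors $g/2$, $g\in\mathcal N_{\ell,4}$, which have the same two properties.

Assign to these vectors the threshold $t=4\sqrt{\log b}$, so that $e^{-3t^2/8}=b^{-6}$. Condition (5) holds for the union of all the families, because
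$$\sum_{\ell,j}b_{\ell,j}^{-2}\le\sum_{\ell\ge1,\,j\ge4}4^{-\ell-j}<\tfrac1{24}.$$
Let $Z$ be given by Lemma 7.

For $u\in\mathcal T_\ell$ choose $g_j(u)\in\mathcal N_{\ell,j}$ within $2^{-j}$ of $u$. If $\|u-u'\|\le2^{-j}$, then $g_j(u)$ and $g_{j-1}(u')$ are adjacent. So, on a single event of probability one, for all such $u,u'$,
$$|Z(g_4(u))|\le16\sqrt{\log b_{\ell,4}},\qquad|Z(g_j(u))-Z(g_{j-1}(u'))|\le32\cdot2^{-j}\sqrt{\log b_{\ell,j}}.$$
Taking $u'=u$ shows that $Z(g_j(u))$ converges uniformly to a version of $Z(u)$ bounded by $CK_\ell$. The inequality for general $u'$ then gives uniform continuity. □

### 3.2 Bounded Feature Maps

We apply Lemma 8 to the sets
$$\mathcal T_\ell=\{z\,\Pi(s)u_\lambda:\ z\in\mathbb C,\ |z|=1,\ s\in S,\ |\lambda|\le2^\ell\}.$$
By (4), $\mathcal T_\ell$ contains every $u_{\lambda,x}$ with $|\lambda|\le2^\ell$. To obtain Bessel bounds, we filter out very low and very high frequencies along each simple root. The computation is a version of Calderón's admissibility condition for wavelets [6].

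**Lemma 9.** *For $0<\varepsilon\le1/2$, every vector of $\mathcal T_\ell$ is within $5\varepsilon$ of a member of a countable family with Bessel bound $(n2^\ell/\varepsilon)^{Cn}$.*

*Proof.* Let $|\lambda|\le2^\ell$, take $\tilde u$ and $D$ from Lemma 6, and put $\Lambda=(4n2^\ell D/\varepsilon)^4$. Let $p_a(t)=a/(\pi(a^2+t^2))$ and $J=p_{1/\Lambda}-p_\Lambda$. The function $J$ is even, and
$$\hat J(\omega)=e^{-|\omega|/\Lambda}-e^{-\Lambda|\omega|}\in[0,1],\qquad\int_0^\infty\hat J(\omega)^2\frac{d\omega}\omega\le\int_0^\infty\hat J(\omega)\frac{d\omega}\omega=2\log\Lambda.\tag{7}$$
For $a\in\mathbb R$ define
$$P_j^a=\int_{\mathbb R}J(t)\,\mathsf R\big(\exp(te^{-a}Y_j)\big)\,dt.$$
On each coset $w\exp(\mathbb RY_j)$ this is a Fourier multiplier with symbol $\hat J(e^{-a}\omega)$. So $P_j^a$ is a contraction, and Plancherel's theorem and (7) give
$$\int_{\mathbb R}\|P_j^af\|^2da\le2\log\Lambda\,\|f\|^2.\tag{8}$$

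Put $g_\lambda=P_r^0\cdots P_1^0\tilde u\in L^1\cap L^2$. We claim that it is close to $u_\lambda$. On each coset, use $1-e^{-|\omega|/\Lambda}\le|\omega|/\Lambda$ with Lemma 6(c), and $\|p_\Lambda*f\|_{L^2}\le\Lambda^{-1/2}\|f\|_{L^1}$ with Lemma 6(b). This gives
$$\|\tilde u-P_j^0\tilde u\|\le\frac{(|\lambda|+|\rho|)D}\Lambda+\Big(\frac{\sqrt{8n}\,D^2}\Lambda\Big)^{1/2}\le\frac\varepsilon n.$$
Telescoping the product of contractions, we get $\|g_\lambda-u_\lambda\|\le2\varepsilon$.

Next, changes of variables show that
$$\langle f,\Pi(ve^\tau)g_\lambda\rangle=e^{-\rho(\tau)}\int_Vf(ve^\tau ze^{-\tau})\overline{g_\lambda(z)}\,dz=e^{-\rho(\tau)}\big(E_\tau P_1^{\alpha_1(\tau)}\cdots P_r^{\alpha_r(\tau)}f\big)(v),$$
where $E_\tau=\int_V\overline{\tilde u(z)}\,\mathsf R(e^\tau ze^{-\tau})\,dz$ has norm at most $\|\tilde u\|_{L^1}$.

We integrate the square of this expression in the coordinates $a_j=\alpha_j(\tau)$. The Gram determinant of the simple roots is $\prod_j(|\alpha_j|^2/2)$ times the determinant of the Cartan matrix, which is a positive integer. By (2), $d\tau\le(16n)^{r/2}da_1\cdots da_r$. Applying (8) successively in $a_1,\dots,a_r$, we obtain
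$$\int_S|\langle f,\Pi(s)g_\lambda\rangle|^2\,d\mathrm{vol}(s)\le\|\tilde u\|_{L^1}^2\,(8\sqrt n\log\Lambda)^r\|f\|^2\le(n2^\ell/\varepsilon)^{Cn}\|f\|^2.\tag{9}$$
The last step uses Lemma 6(a) and $\log\Lambda\le C(n^2+n\log(1/\varepsilon)+\ell)$.

It remains to discretize. Let $\delta=\varepsilon/(Cn^{3/2}2^\ell)$ with $C$ large. Choose maximal $\delta$-separated subsets of the unit circle, of $\{|\lambda|\le2^\ell\}$ and of $X$. For $z,\lambda,x$ in these respective sets, form the vector
$$\frac z{\operatorname{vol}B_x}\int_{B_x}\Pi(s)g_\lambda\,d\mathrm{vol}(s),$$
where $B_x$ is the open ball of radius $\delta/2$ about $x$. By Lemma 5, every vector of $\mathcal T_\ell$ is within $3\varepsilon+2\varepsilon$ of one of these.

The balls $B_x$ are disjoint. Since $X$ is simply connected and nonpositively curved, their volume is at least the Euclidean one, hence at least $(\delta/\sqrt n)^n$. There are at most $(C2^\ell/\delta)^{r+1}$ pairs $(z,\lambda)$. Jensen's inequality and (9) now give the stated Bessel bound. □

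We can now prove the main result.

**Theorem 10.** *There is an absolute constant $C_*$ with the following property. On every $X$ as in Section 2.1, there is a centered real random field $\zeta$ on $\mathfrak a^*\times X$ with continuous paths such that*
$$\mathbb E\,\zeta(\lambda,x)\zeta(\lambda,y)=\operatorname{Re}\varphi_\lambda(x,y),\qquad\mathbb E\,\zeta(\lambda,x)^4\le4.\tag{10}$$
*Almost surely, for all $\lambda$ simultaneously,*
$$\Delta\zeta(\lambda,\cdot)=-(|\lambda|^2+|\rho|^2)\zeta(\lambda,\cdot),\qquad\sup_{x\in X}\zeta(\lambda,x)^2\le C_*n\log(n+|\lambda|).\tag{11}$$
*For every tempered kernel $k$ the following hold.*

(a) *If $\lambda\sim\mu$ is independent of $\zeta$, then $\phi=\sigma\zeta(\lambda,\cdot)$ is a random feature for $k$. The standard deviation of $k_L(x,y)$ is at most $2\sigma^2/\sqrt L$ for all $x,y\in X$.*

(b) *If $M_k=\int\log(n+|\lambda|)\,d\mu(\lambda)$ is finite, then $k$ has a random feature which is almost surely a Laplace eigenfunction with*
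$$\sup_{x\in X}|\phi(x)|\le\sigma\sqrt{2C_*nM_k}.$$
*For this feature the standard deviation of $k_L(x,y)$ is at most $3\sigma^2/\sqrt L$ for all $x,y\in X$.*

*Proof.* By Lemma 9 with $\varepsilon=2^{-j}/5$, Lemma 8 applies with $\log b_{\ell,j}=Cn(\log n+\ell+j)$. Thus $K_\ell\le C\sqrt{n(\log n+\ell)}$. The continuous versions of $Z$ on the increasing separable sets $\mathcal T_\ell$ agree almost surely on their common domains. Put
$$\zeta(\lambda,x)=Z(u_{\lambda,x}).$$
Lemmas 5 and 8 give continuity and (10). Choosing the least $\ell\ge1$ with $|\lambda|\le2^\ell$ gives the bound in (11).

For real $f\in C_c^\infty(X)$, we have $\int_Xu_{\lambda,x}\,(\Delta+|\lambda|^2+|\rho|^2)f(x)\,dx=0$ in $L^2(V)$. Applying $Z$ gives the same identity for $\zeta$, almost surely for a countable dense set of pairs $(\lambda,f)$. Continuity extends it to all pairs, and elliptic regularity gives the equation in (11).

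Part (a) follows from (3) and (10), since $\mathbb E\,\phi(x)^2\phi(y)^2\le4\sigma^4$.

For (b) we use importance sampling. Put
$$\omega(\lambda)=\frac12+\frac{\log(n+|\lambda|)}{2M_k}.$$
Draw $\lambda$ from the probability measure $\omega\mu$, independently of $\zeta$, and set $\phi=\sigma\omega(\lambda)^{-1/2}\zeta(\lambda,\cdot)$. This is a random feature for $k$, and (11) gives the bound on $|\phi|$. Finally,
$$\mathbb E\,\phi(x)^2\phi(y)^2\le4\sigma^4\int\omega^{-1}d\mu\le8\sigma^4.\qquad\square$$

**Remark 11.** The field $\zeta$ does not depend on the kernel. Complex kernels are covered by the field $(Z(u_{\lambda,x})-iZ(iu_{\lambda,x}))/\sqrt2$, which has Hermitian covariance $\varphi_\lambda$ and satisfies the same bounds in modulus.

The proof uses a weak limit and does not give an algorithm for sampling $\zeta$. We do not know whether the dependence on $n$ and $\lambda$ in (11) is optimal. Kernels with non-tempered spectrum, which are also outside the scope of [2, Th. 19], are not treated.

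### 3.3 An Explicit Local Expansion

We now build an orthonormal basis of $L^2(V)$ in which every $u_{\lambda,x}$ is concentrated on few elements. Its cancellation pattern is that of the flag kernels of Nagel, Ricci and Stein [11]. Haar systems for other multi-parameter structures are studied in [9].

Let $\tau_1,\dots,\tau_r$ be the basis of $\mathfrak a$ dual to the simple roots. Let $\mathfrak u_j$ be the sum of the spaces $\mathfrak g_{-\beta}$ over those $\beta\in\Sigma^+$ for which $j$ is the first index with $\beta(\tau_j)\ne0$. Put $U_j=\exp\mathfrak u_j$. Since $[\mathfrak u_i,\mathfrak u_j]\subset\mathfrak u_{\min(i,j)}$, each $w\in V$ factors uniquely as $w_1\cdots w_r$ with $w_j\in U_j$. In these coordinates Haar measure is a product measure.

The subgroup $S_j=U_j\exp(\mathbb R\tau_j)$ acts on the coordinates separately. It conjugates $w_i$ for $i<j$, translates and dilates $w_j$, and fixes $w_i$ for $i>j$. Therefore $\Pi=\Pi_1\otimes\dots\otimes\Pi_r$, where $\Pi_i$ acts on $L^2(U_i)$ and is trivial on $S_j$ for $j<i$.

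The dilations by $\exp(\mathbb R\tau_j)$ make $U_j$ a homogeneous group, with a left-invariant homogeneous quasi-distance. Christ's theorem [4, Th. 11] provides $\delta_j\in(0,1)$ and nested partitions of $U_j$, up to null sets, indexed by $m\in\mathbb Z$. Each *cube* $Q$ of generation $m$ lies between two balls about a point $z_Q$ whose radii are fixed multiples of $\delta_j^m$. Put
$$s_Q=z_Q\exp\big(m\log(1/\delta_j)\,\tau_j\big)\in S_j.$$
Then $s_Q^{-1}\cdot Q$ lies between two fixed balls about $e$ in $U_j$.

For each $Q$ choose a real orthonormal basis of the functions which are supported on $Q$, constant on its children, and of mean zero. Each child has measure at least $c_X|Q|$. So there are at most $C_X$ such *Haar functions*, each bounded by $C_X|Q|^{-1/2}$. Together they form an orthonormal basis of $L^2(U_j)$, because the conditional expectations tend strongly to the identity as $m\to\infty$ and to zero as $m\to-\infty$.

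Given Haar functions $\psi_j$ on cubes $Q_j\subset U_j$, define
$$\psi=\bigotimes_{j=1}^r\Pi_j(s_{Q_r}\cdots s_{Q_{j+1}})\psi_j.\tag{12}$$
Once $\psi_{j+1},\dots,\psi_r$ are fixed, the $j$-th factor runs through an orthonormal basis of $L^2(U_j)$. By descending induction on $j$, the functions (12) form an orthonormal basis $\Psi$ of $L^2(V)$.

To $\psi$ we associate a group element, a *tile* and a point of $X$:
$$s_T=s_{Q_r}\cdots s_{Q_1}=v_Te^{\tau_T},\qquad T=s_T\cdot\prod_j(s_{Q_j}^{-1}\cdot Q_j),\qquad x_\psi=s_To.$$
The construction has three properties.

* **(P1)** The scales $\tau_T$ lie in a translate of a fixed lattice of $\mathfrak a$. Tiles of the same scale are disjoint.
* **(P2)** The set $s_T^{-1}\cdot T$ is a product of sets, each lying between two fixed balls about $e$.
* **(P3)** A tile carries at most $C_X$ basis functions. Each satisfies $|\psi|\le C_X|T|^{-1/2}1_T$ and has zero integral in each coordinate.

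For the disjointness in (P1), look at the largest $j$ at which the cubes $Q_j$ differ.

**Theorem 12.** *The eigenfunctions $F_\psi(\lambda,x)=c_0^{-1/2}\int_Ve_\lambda(w^{-1}x)\psi(w)\,dw$ satisfy*
$$\varphi_\lambda(x,y)=\sum_{\psi\in\Psi}F_\psi(\lambda,x)\overline{F_\psi(\lambda,y)}.\tag{13}$$
*For every $x\in X$ and $R\ge0$, at most $C_Xe^{C_XR}$ basis functions have $d(x,x_\psi)\le R$. For every $\lambda\in\mathfrak a^*$,*
$$\sum_{d(x,x_\psi)>R}|F_\psi(\lambda,x)|^2\le C_X(1+|\lambda|)^2e^{-c_XR}.\tag{14}$$

*Proof.* Equation (13) is Parseval's identity. For $x=so$, replace $\psi$, $T$ and $s_T$ by $\Pi(s)^{-1}\psi$, $s^{-1}\cdot T$ and $s^{-1}s_T$. This preserves (P1)–(P3), which are all we use below. By (4) we may therefore assume $x=o$.

Each $w\in T$ is a group product $s_T\omega e^{-\tau_T}$ with $\omega$ in a fixed compact set. With Result 3(a), this gives
$$|\tau_T|\le d(o,s_To),\qquad|d(o,wo)-d(o,s_To)|\le|\tau_T|+C_X.\tag{15}$$
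So the tiles with $d(o,s_To)\le R$ have at most $C_X(1+R)^r$ different scales. Each has measure at least $c_Xe^{-2|\rho|R}$ and lies in $\{w:d(o,wo)\le2R+C_X\}$. This set has measure at most $C_Xe^{C_XR}$, since the points $we^\tau o$ with $w$ in it and $|\tau|\le1$ lie in a ball of $X$ of radius $2R+C_X$. The counting claim follows from (P1) and (P3).

We next show that for every scale $\tau$,
$$\sum_{\tau_T=\tau}|\langle u_\lambda,\psi\rangle|^2\le C_X(1+|\lambda|)^2e^{-c_X|\tau|}.\tag{16}$$
Take $\tilde u$ and $D=C_X\varepsilon^{-16n}$ from Lemma 6, and put $\mathcal E=\sum_{\tau_T=\tau}|\langle\tilde u,\psi\rangle|^2$. Let $a=\max_j|\alpha_j(\tau)|\ge c_X|\tau|$, and let $h_*$ be the largest height of a root. We will use the identity
$$s_T\cdot(\omega z)=(s_T\cdot\omega)\,e^\tau ze^{-\tau}\qquad(\omega,z\in V).\tag{17}$$

*Case 1: some $\alpha_j(\tau)\le-a/(2h_*)$.* By (17) and Lemma 6(b), each curve $\omega\exp(tY_j)$ spends time at most $C_XD^2e^{\alpha_j(\tau)}$ in $s_T^{-1}\cdot\operatorname{supp}\tilde u$. Integrating over the cosets and using (P2), we get
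$$|T\cap\operatorname{supp}\tilde u|\le C_XD^2e^{-a/(2h_*)}|T|.$$
By (P3) and the Cauchy–Schwarz inequality,
$$|\langle\tilde u,\psi\rangle|^2\le C_XD^2e^{-a/(2h_*)}\int_T|\tilde u|^2.$$
Summing over the disjoint tiles gives $\mathcal E\le C_XD^2e^{-a/(2h_*)}$.

*Case 2: all $\alpha_i(\tau)>-a/(2h_*)$.* Then $\alpha_j(\tau)=a$ for some $j$. Every root $\beta$ occurring in $\mathfrak u_j$ contains $\alpha_j$, so $\beta(\tau)\ge a/2$. Thus $\operatorname{Ad}(e^\tau)$ has norm at most $e^{-a/2}$ on $\mathfrak u_j$.

Changing the $j$-th coordinate of $\omega\in s_T^{-1}\cdot T$ from $\omega_j$ to $\omega_j'$ amounts to right multiplication by
$$z=(\omega_{j+1}\cdots\omega_r)^{-1}\,\omega_j^{-1}\omega_j'\,(\omega_{j+1}\cdots\omega_r)\in U_j.$$
The map $\omega_j'\mapsto z$ preserves Haar measure. When both points lie in $s_T^{-1}\cdot T$, the element $z$ lies in a fixed compact set $\Omega\subset U_j$.

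By (P3), subtracting from $\tilde u$ its mean over the $j$-th side of $T$ does not change $\langle\tilde u,\psi\rangle$. The Cauchy–Schwarz and Jensen inequalities, with (P2) and (17), now give
$$|\langle\tilde u,\psi\rangle|^2\le C_X\int_\Omega\int_T|\tilde u(w)-\tilde u(we^\tau ze^{-\tau})|^2\,dw\,dz.$$
Summing over the tiles and applying Lemma 6(c) gives $\mathcal E\le C_X(1+|\lambda|)^2D^2e^{-a}$.

In both cases, Bessel's inequality and Lemma 6(a) bound the left side of (16) by
$$2\varepsilon^2+C_X(1+|\lambda|)^2\varepsilon^{-32n}e^{-c_X|\tau|}.$$
Choosing $\varepsilon=\frac12e^{-c_X|\tau|/(64n)}$ proves (16).

By (16) and (P1), the scales with $|\tau|>R/2$ contribute at most the right side of (14). On the remaining tiles with $d(o,s_To)>R$, (15) gives $d(o,wo)\ge R/2-C_X$. The Cartan decomposition shows that $\|\operatorname{Ad}w\|\ge e^{c_Xd(o,wo)}$.

For large $R$, Lemma 6(b) therefore implies that these tiles miss $\operatorname{supp}\tilde u$ for a suitable $\varepsilon=C_Xe^{-c_XR}$. Their total contribution is at most $\|u_\lambda-\tilde u\|^2\le\varepsilon^2$. For bounded $R$, (14) holds because the full sum equals $1$. □

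**Corollary 13.** *Let $k$ be tempered. Take $\lambda\sim\mu$ and uniform random signs $\xi_\psi,\xi_\psi'$, all independent. Then*
$$\phi(x)=\sigma\sum_{\psi\in\Psi}\big(\xi_\psi\operatorname{Re}F_\psi(\lambda,x)+\xi'_\psi\operatorname{Im}F_\psi(\lambda,x)\big)\tag{18}$$
*is a random feature for $k$. The standard deviation of $k_L(x,y)$ is at most $\sqrt3\sigma^2/\sqrt L$ for all $x,y\in X$.*

*If $\int|\lambda|^ad\mu<\infty$ for some $a\in(0,2]$, then $O(\varepsilon^{-C_X/a})$ terms of (18) approximate $\phi(x)$ with root mean square error at most $\varepsilon\sigma$. The implied constant does not depend on $x$.*

*Proof.* Unbiasedness follows from (13) and (3). A sum of independent signs with unit variance has fourth moment at most $3$, so $\mathbb E\,\phi(x)^4\le3\sigma^4$. This bounds the variance of $k_L$.

By (14) and $\min(1,t)\le t^{a/2}$, dropping the terms with $d(x,x_\psi)>R$ causes a mean square error of at most
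$$C_X\sigma^2e^{-ac_XR/2}\int(1+|\lambda|)^ad\mu.$$
Choose $R$ to make this at most $\varepsilon^2\sigma^2$, and use the count in Theorem 12. □

The signs have to be drawn only for the terms that are used. We do not claim that (18) is bounded. The features of Theorem 10(a) have the same expansion with the uncorrelated weights $Z(\psi)$ and $Z(i\psi)$ in place of the signs, so the truncation estimate holds for them too.

### 3.4 Matérn and Heat Kernels

We normalize these kernels by $k(x,x)=\sigma^2$. With $c$ the Harish-Chandra function, their spectral measures [2, Sec. 3.4] are proportional to
$$\big(2\nu/\kappa^2+|\lambda|^2+|\rho|^2\big)^{-\nu}|c(\lambda)|^{-2}d\lambda\quad(\nu>n/2),\qquad e^{-\kappa^2|\lambda|^2/2}|c(\lambda)|^{-2}d\lambda.$$

**Corollary 14.** *Theorem 10(b) and both parts of Corollary 13 apply to all Matérn and heat kernels. The heat kernel of length scale $\kappa$ has a random feature with*
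$$\sup_{x\in X}|\phi(x)|\le C\sigma\sqrt{n\log(n+1/\kappa)}.$$

*Proof.* We have $|c(\lambda)|^{-2}\le C_X(1+|\lambda|)^{n-r}$ [2, Eq. (88)]. So the Matérn measure has moments of every positive order below $2\nu-n$, and the heat measure has all moments.

The Ricci curvature of $X$ equals $-1/2$. The Li–Yau inequality [10] then gives $-\partial_t\log\mathcal P\le Cn(1+1/t)$ for every positive solution $\mathcal P$ of the heat equation. For the heat kernel on the diagonal at $t=\kappa^2/2$, the left side equals $\int(|\lambda|^2+|\rho|^2)\,d\mu$. Jensen's inequality now gives $M_k\le C\log(n+1/\kappa)$. □

In particular, these kernels satisfy the hypothesis of continuous bounded features in [15, Th. 1]. By that theorem, ridge regression with $m$ observations attains excess risk $O(m^{-1/2})$ with high probability using $O(\sqrt m\log m)$ of these features. This requires bounded outputs and a risk minimizer in the reproducing kernel Hilbert space. The input distribution need not have compact support.

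## 4 Application to Positive Definite Matrices

For $d\ge2$, the space $\mathcal P_d$ of positive definite $d\times d$ matrices is the product of a line, with coordinate $t$ proportional to $\log\det\mathbf Y$, and $X=\mathrm{SL}_d(\mathbb R)/\mathrm{SO}_d(\mathbb R)$. Here $n=d(d+1)/2-1$ and $r=d-1$.

The tempered spherical functions of $\mathcal P_d$ are $e^{i\lambda_0(t-t')}\varphi_\lambda(x,x')$. They are the inner products of the vectors $e^{i\lambda_0t}u_{\lambda,x}$, which lie in $\mathcal T_\ell$ when $|\lambda|\le2^\ell$. So both constructions apply to $\mathcal P_d$, with the same bounds on the features and their variance.

On $X$, the Killing metric is $d/2$ times the affine-invariant metric $\operatorname{tr}\big((\mathbf Y^{-1}d\mathbf Y)^2\big)$. This factor only rescales $\kappa$. By Corollary 14, the heat kernel of $\mathcal P_d$ therefore has exactly unbiased eigenfunction features with
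$$\sup_{\mathbf Y\in\mathcal P_d}|\phi(\mathbf Y)|\le C\sigma d\sqrt{\log(d+1/\kappa)}.$$
The bound does not involve the condition number of $\mathbf Y$.

The expansion of Section 3.3 is elementary in this case. The group $V$ consists of the lower unitriangular matrices, and $U_j\cong\mathbb R^{d-j}$ is the part of the $j$-th column below the diagonal. Its dilations are scalar, so we may use ordinary dyadic cubes and Haar functions. If $\mathbf Y=\mathbf U\mathbf U^\top$ with $\mathbf U$ upper triangular with positive diagonal, then $A(\mathbf Y)=(\log U_{jj})_j$.

By (4), each $F_\psi(\lambda,x)$ is a fixed constant times
$$e^{i\lambda(\tau_T)}\int_{[0,1]^{d(d-1)/2}}e_\lambda(w^{-1}s_T^{-1}x)\,\psi_0(w)\,dw.$$
Here $\psi_0$ is one of finitely many products of Haar functions with values $\pm1$. For the terms kept in Corollary 13, the point $s_T^{-1}x$ lies within distance $R$ of the identity matrix. Thus the integrals needed at any matrix are of the same kind, and obey the same bound on their number, as those needed at the identity.
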